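\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Tg}{\bm{T}_\gamma}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax rates for apprenticeship learning with prior beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Junca and Leiva cast apprenticeship learning with a prior on the cost as a regularized min-max problem, which they solve using an expert oracle and a transition oracle. Their query bound is quadratic in the regularization parameter $\alpha$ and cubic in the number of states $S$. We determine the minimax expected duality gap of this problem as a function of $\alpha$ and of both oracle budgets. The upper and lower bounds agree up to constants when the number of actions $A$ and the effective horizon $H$ are polynomial in $S$. Otherwise they differ only by a logarithmic factor in one term. In particular, $\mathcal{O}(1+\min\{SA/\epsilon^2,1/(\alpha\epsilon)\})$ expert queries and $\mathcal{O}((SAH\log(SA)+SH^2)/\epsilon^2)$ transition queries give expected gap $\epsilon$ for every $\alpha\ge0$. The total complexity has a threshold at $\alpha SA\asymp\epsilon$, below which it is $\Theta((SA+SH^2)/\epsilon^2)$.
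\end{abstract}

\section{Introduction}

An agent that learns from demonstrations in a Markov decision process (MDP) has two sources of information: it can watch an expert, and it can experiment with a simulator. Often it also has a rough idea of the cost that the expert tries to minimize. A warehouse manager, for instance, knows approximate prices before seeing any ordering decision. We ask how much such a belief changes the amount of data needed from each source.

Apprenticeship learning (AL) goes back to \citet{Abbeel2004}. \citet{Syed2008} wrote it as a linear program, and \citet{Kamoutsi2021} solved an associated saddle-point problem with a generative model. \citet{Junca2025} used inverse optimization to add a proxy cost $\hat c$ with weight $\alpha$, and adapted the stochastic mirror descent (SMD) method of \citet{Jin2020} to the resulting problem \eqref{eq:RLfD}. Their main convergence result (Theorem 2 there) gives expected duality gap $\epsilon$ after
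\begin{equation}\label{eq:old}
\mathcal{O}\left(\frac{\alpha^2S^3A^2}{\epsilon^2}+\frac{SAH^2\log(SA)}{\epsilon^2}\right)
\end{equation}
queries to each oracle, where $H=1/(1-\gamma)$ and $\gamma$ is the discount factor. They treat $\gamma$ as a constant; we have restored the factor $H^2$ from their Lemma 2. We know of no better bound, and of no lower bound, for this problem.

More is known about neighboring problems. For a known cost and values normalized to $[-1,1]$, the primal-dual methods of \citet{Cheng2020} and \citet{Jin2020} find an $\epsilon$-optimal policy with $\tilde{\mathcal{O}}(SAH^2/\epsilon^2)$ queries. A line of work starting with \citet{Azar2013} reduced this to $\mathcal{O}(SAH\log(SA)/\epsilon^2)$ at constant confidence, which is optimal for nonadaptive sampling \citep{Zurek2026}. In imitation learning, \citet{Schlaginhaufen2026} and \citet{Zhou2026} showed that curvature gives errors of order $1/n$ from $n$ demonstrations, for finite-horizon objectives that regularize the policy. \citet{Moulin2025} proved lower bounds for unregularized imitation. None of these works controls the duality gap of \eqref{eq:RLfD}, in which the cost is learned and the value vector and occupancy vector must nearly satisfy the constraints of the true MDP.

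\textbf{Contribution.} Let $m=\min\{1,\alpha SA\}$. We show that, with $n_E$ expert queries and $n_P$ transition queries, the minimax expected duality gap has order
\begin{equation}\label{eq:rate}
\Psi_\ell=\underbrace{\min\left\{\sqrt{\frac{SA}{n_E}},\frac{1}{\alpha n_E}\right\}}_{\psi_E}
+\underbrace{H\sqrt{\frac{S}{n_E+n_P}}}_{\psi_F}
+\min\Bigg\{m,\ \underbrace{\sqrt{\frac{SAH\ell}{n_P}}+mH\sqrt{\frac{S}{n_P}}}_{\psi_P}\Bigg\},
\end{equation}
when both quantities are truncated at $1$. The upper bound (Theorem \ref{thm:upper}) has $\ell=\ell_+:=\log(2SA)+A^{-1}\log(2H)$. The lower bound (Theorem \ref{thm:lower}) has $\ell=\log S$ and holds for every $\alpha$ and every adaptive algorithm. Compared with \eqref{eq:old}, the term in $\alpha^2$ disappears, the factor $H^2$ no longer multiplies $A\log(SA)$, and the number of demonstrations decreases with $\alpha$. \citet{Junca2025} suggested that regularization makes the problem harder. Corollary \ref{cor:complexity} shows that the increase occurs at $\alpha SA\asymp\epsilon$ and is bounded uniformly in $\alpha$.

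\subsection{Notation}
We put $N=SA$ and index state-action pairs by $i=(s,a)$. The probability simplex in $\R^n$ is $\Delta^n$, the unit box is $\B^n=[-1,1]^n$, and $e^i$ is a canonical basis vector. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. Logarithms are natural, $\log_+=\max\{\log,0\}$, and $1/0=\infty$.

\section{Preliminaries and problem formulation}

This section recalls the setting of \citet{Junca2025} and specifies how queries are counted.

\subsection{Discounted MDPs}
Consider an MDP with $S\ge2$ states, $A\ge2$ actions, transition law $P$, discount factor $\gamma\in(0,1)$, and an initial distribution $\nu_0$ with full support. A stationary policy $\pi$ and a cost $c\in\B^N$ have normalized value function and occupancy measure
\[
V^\pi_c(s)=(1-\gamma)\E^\pi_s\sum_{t\ge0}\gamma^tc(s_t,a_t),\qquad
\mu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb{P}^\pi_{\nu_0}[s_t=s,a_t=a].
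\]
Thus $V_c^\pi\in\B^S$. We write $\rho_c(\pi)=\ip{\mu_\pi,c}=\ip{\nu_0,V^\pi_c}$ and $\rho_c^*=\min_\pi\rho_c(\pi)$.

Let $\Tg\in\R^{S\times N}$ have columns $H(e^s-\gamma P(\cdot\mid s,a))$. Occupancy measures satisfy $\Tg\mu_\pi=\nu_0$, and the Bellman equation says that $\Tg^\top V_c^\pi-c$ has mean zero under $\pi(\cdot\mid s)$ at each state \citep{Puterman1994}. For $d\in\R^S$, define $(d\otimes\pi)(s,a)=d(s)\pi(a\mid s)$. Every $\mu\in\Delta^N$ equals $d\otimes\pi_\mu$, where $d$ is its state marginal and the induced policy $\pi_\mu$ is taken to be uniform wherever $d(s)=0$.

\subsection{Apprenticeship learning with a proxy cost}
Let $\mu_E$ be the occupancy measure of an expert policy $\pi_E$, which may be suboptimal. Given $\hat c\in\B^N$ and $\alpha\ge0$, put $R(c)=\alpha\|c-\hat c\|_2^2$. The inverse problem of \citet{Junca2025} minimizes
\[
J(c)=R(c)+\rho_c(\pi_E)-\rho^*_c
\]
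over $\B^N$, and its min-max form is
\begin{equation}
\min_{(c,u)\in\B^N\times\B^S}\ \max_{\mu\in\Delta^N}\ \Lag(c,u,\mu):=R(c)+\ip{\mu_E-\mu,\,c-\Tg^\top u}.\tag{$\mathrm{RLfD}_\alpha$}\label{eq:RLfD}
\end{equation}

\begin{definition}[Expected $\epsilon$-approximate solution]
The duality gap of a feasible point is
\[
\Gap((c,u),\mu)=\max_{\mu'\in\Delta^N}\Lag(c,u,\mu')-\min_{(c',u')\in\B^N\times\B^S}\Lag(c',u',\mu).
\]
A random feasible point is an expected $\epsilon$-approximate solution if $\E\,\Gap\le\epsilon$.
\end{definition}

\subsection{Our problem}
The learner receives the same inputs as the algorithm of \citet{Junca2025}: the state and action spaces, $\gamma$, $\nu_0$, $\hat c$, $\alpha$, and two oracles. An \emph{expert query} returns an independent draw from $\mu_E$. A \emph{transition query} at a chosen pair $(s,a)$ returns an independent draw from $P(\cdot\mid s,a)$. Queries may be adaptive and interleaved, subject to budgets $n_E,n_P\ge1$. We seek the smallest expected gap that can be guaranteed over all $(P,\pi_E,\nu_0,\hat c)$. Throughout, $\hat\mu_E$ is the empirical distribution of $n_E$ expert samples.

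\section{The flow residual viewpoint}

We first separate the gap into three parts. We then show that a weak form of feasibility suffices for a vector $\mu$ to be close to the occupancy measure of its induced policy.

\subsection{Decomposing the duality gap}
Define the linear map $r(x)=\Tg x-(\sum_ix(i))\nu_0$ on $\R^N$. For $\mu\in\Delta^N$, the vector $r(\mu)$ is the residual of the flow constraints. A \emph{residual sample} at $i=(s,a)$ is
\[
z=H(e^s-\gamma e^{s'})-\nu_0,\qquad s'\sim P(\cdot\mid s,a).
\]
It costs one transition query, has mean $r(e^i)$, and satisfies $\|z\|_2\le\|z\|_1\le2H$. Since $r(\mu_E)=0$, a variance computation and Cauchy--Schwarz give
\begin{equation}\label{eq:emp}
\E\|\hat\mu_E-\mu_E\|_2^2\le\frac1{n_E},\qquad
\E\|\hat\mu_E-\mu_E\|_1\le\sqrt{\frac N{n_E}},\qquad
\E\|r(\hat\mu_E)\|_1\le2H\sqrt{\frac S{n_E}}.
\end{equation}
We use the primal objective and, as in \citet{Ho2016}, the conjugate of the regularizer:
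\[
F(c,u)=\max_{\mu\in\Delta^N}\Lag(c,u,\mu),\qquad
\Phi(\mu)=\max_{c\in\B^N}\{\ip{\mu-\mu_E,c}-R(c)\}.
\]

\begin{proposition}[Gap decomposition]\label{prop:gap}
The following statements hold.
\begin{enumerate}
\item[(a)] $\Gap((c,u),\mu)=F(c,u)+\Phi(\mu)+\|r(\mu)\|_1$, and $F(c,u)\ge R(c)\ge0$.
\item[(b)] $\Phi$ is convex and $1$-Lipschitz in $\ell_1$, $\Phi(\mu_E)=0$, and $\Phi(\mu)\ge\|\mu-\mu_E\|_1-4\alpha N$.
\item[(c)] If $\mu=d\otimes\pi\in\Delta^N$, then $\|\mu-\mu_\pi\|_1=\max_{c\in\B^N}\ip{r(\mu),V^\pi_c}\le\|r(\mu)\|_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), write $\Lag=R(c)+\ip{\mu_E-\mu,c}+\ip{r(\mu),u}$ and minimize separately in $c$ and $u$. Also, $\Lag(c,u,\mu_E)=R(c)$. For (b), $\Phi$ is a maximum of affine functions with slopes in $\B^N$, and $0=R(\hat c)\le R(c)\le4\alpha N$. For (c), the Bellman equation gives $\ip{\Tg\mu,V_c^\pi}=\ip{\mu,c}$, so $\ip{r(\mu),V_c^\pi}=\ip{\mu-\mu_\pi,c}$.
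\end{proof}

The identity behind (c) is standard in primal-dual analyses \citep{Cheng2020,Kamoutsi2021}. It shows that a small gap certifies both the learned cost and the learned policy.

\begin{proposition}\label{prop:certificate}
Every feasible $((c,u),\mu)$ and every $c'\in\B^N$ satisfy
\[
\Gap\ge F(c,u)-J(c')\ge J(c)-J(c')\qquad\text{and}\qquad\Gap\ge\rho_c(\pi_\mu)-\rho_c^*.
\]
\end{proposition}
\begin{proof}
By Proposition \ref{prop:gap}, $\Gap-F(c,u)\ge\Phi(\mu_{\pi_\mu})\ge\rho_{c'}(\pi_\mu)-\rho^*_{c'}-J(c')$. Evaluating $\Lag(c,u,\cdot)$ at an optimal occupancy measure for $c$ gives $F(c,u)\ge J(c)$. The first claim follows, and $c'=c$ gives the second.
\end{proof}

\subsection{A damped residual}
The norm $\|r(\mu)\|_1$ tests the residual against all of $\B^S$, whereas Proposition \ref{prop:gap}(c) needs only value functions. These vary little along typical transitions, which suggests the following relaxation.

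\begin{definition}[Damped residual]
Let $Q_\mu(u)=\E\ip{z,u}^2$, where $z$ is a residual sample at $i\sim\mu$. For $\kappa>0$, set
\[
D_\kappa(\mu)=\max_{u\in\B^S}\{|\ip{r(\mu),u}|-\kappa Q_\mu(u)\}.
\]
\end{definition}

\begin{lemma}\label{lem:damped}
If $\kappa H\le1/16$, then $\|\mu-\mu_{\pi_\mu}\|_1\le D_\kappa(\mu)+20\kappa H$ for every $\mu\in\Delta^N$.
\end{lemma}

The trivial bound on $Q_\mu$ would give $\kappa H^2$ here. The saving comes from the total variance argument of \citet{Azar2013}, extended to vectors that are not occupancy measures. Combining it with the offset Rademacher technique of \citet{Liang2015} gives a bound for the empirical policy of the expert.

\begin{lemma}\label{lem:clone}
If $n_E\ge SH$ and $\pi=\pi_{\hat\mu_E}$, then $\E\|\mu_\pi-\hat\mu_E\|_1\lesssim\sqrt{SH/n_E}$.
\end{lemma}

All lemmas are proved in the Appendix.

\section{Algorithm}

Our method has two stages. The first finds $(c,u)$ and a policy $\pi$. The second replaces the unknown vector $\mu_\pi$ by an explicit vector $\mu=d\otimes\pi$ with small residual. Proposition \ref{prop:gap} joins the stages through the inequality
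\begin{equation}\label{eq:stages}
\Gap((c,u),\mu)\le F(c,u)+\Phi(\mu_\pi)+2\|r(\mu)\|_1.
\end{equation}
Every step is either explicit or a convex quadratic program, which we assume is solved exactly.

\subsection{Learning the cost and the policy}
Algorithm \ref{alg:pd} changes all three updates of SMD. The cost is a best response, computed coordinatewise, so $\alpha$ enters no step size. The occupancy update is a variant of the Prod rule \citep{CesaBianchi2007}, biased upward as in high-probability bandit algorithms \citep{Auer2002}. The value vector takes an online Newton step \citep{Hazan2007} on a loss with a quadratic term, which pays for the variance of the occupancy update. \citet{Zhou2026} use a related pairing of a quadratic penalty with an adaptive metric for their reward update. In our method the quadratic term is auxiliary, and the objective is unchanged.

\begin{algorithm}[ht]
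\caption{Primal-dual stage}\label{alg:pd}
\DontPrintSemicolon
\KwIn{$\hat\mu_E$, number of iterations $T$, step size $\eta\le1/(256H)$.}
Set $\beta=4\eta$, $u_1=0$, $M_0=(\beta HT/S)I$, and $w_1(i)=\hat\mu_E(i)/2+1/(2N)$\;
\For{$t=1,\dots,T$}{
$\mu_t\gets w_t/\|w_t\|_1$\;
Choose $c_t\in\argmin_{c\in\B^N}\{R(c)+\ip{\hat\mu_E-\mu_t,c}\}$\;
\tcc{occupancy update}
Draw a uniform pair $j_t$ and a residual sample $z_t'$ at $j_t$, and set $y_t=\ip{z_t',u_t}-c_t(j_t)$\;
$w_{t+1}(j_t)\gets w_t(j_t)/(1-\eta y_t)$, and $w_{t+1}(i)\gets w_t(i)$ for $i\ne j_t$\;
\tcc{value update}
Draw $i_t\sim\mu_t$ and a residual sample $z_t$ at $i_t$, and set $f_t(u)=\ip{z_t,u}+\beta\ip{z_t,u}^2$\;
$M_t\gets M_{t-1}+2\beta z_tz_t^\top$\;
$u_{t+1}\gets\argmin_{u\in\B^S}\{\ip{\nabla f_t(u_t),u}+\frac12(u-u_t)^\top M_t(u-u_t)\}$\;
}
$(\bar c,\bar u,\bar\mu)\gets\frac1T\sum_{t=1}^T(c_t,u_t,\mu_t)$\;
\KwRet{$(\bar c,\bar u)$ and $\bar\pi=\pi_{\bar\mu}$}
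\end{algorithm}

\begin{lemma}\label{lem:pd}
Algorithm \ref{alg:pd} makes $2T$ transition queries and satisfies
\begin{equation}\label{eq:pd1}
\E[F(\bar c,\bar u)+\Phi(\mu_{\bar\pi})]\lesssim\psi_E+\eta H+\frac{N\ell_+}{\eta T}.
\end{equation}
If $n_E\ge N$, it also satisfies
\begin{equation}\label{eq:pd2}
\E\,\Phi(\mu_{\bar\pi})\lesssim\sqrt{\frac N{n_E}}+\eta H+\frac{N+S\log(2H)}{\eta T}.
\end{equation}
\end{lemma}

\subsection{Repairing the flow}
Expert samples also carry information about the flow constraints, because $r(\mu_E)=0$. Algorithm \ref{alg:repair} uses this through a control variate $b$, which will be $\hat\mu_E$ or $0$. It forms a rough estimate of $\mu_\pi$, measures the residual of the difference between that estimate and $b$, and makes a local correction. For a positive vector $\tilde d$, write $\|\xi\|_{1/\tilde d}^2=\sum_s\xi(s)^2/\tilde d(s)$.

\begin{algorithm}[ht]
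\caption{$\mathrm{Repair}(\pi,b,n)$}\label{alg:repair}
\DontPrintSemicolon
Run $k=\lfloor n/(2H)\rfloor$ trajectories of $\pi$ from $\nu_0$, stopping each one before every transition with probability $1-\gamma$. Set $\tilde d(s)=(k_s+1)/(k+S)$, where $k_s$ counts the trajectories that stop at $s$. If this requires more than $n$ queries, stop after $n$ and let $\tilde d$ be uniform\;
From each state $s$, draw $\lceil n\tilde d(s)\rceil$ independent transitions under $\pi$. Let column $s$ of $\hat P\in\R^{S\times S}$ be the empirical distribution of the next states\;
Set $x=\tilde d\otimes\pi-b$. Draw $n$ pairs $i_t$ with probabilities $|x(i)|/\|x\|_1$, and residual samples $z_t$ at them. Set $\hat r=\frac{\|x\|_1}{n}\sum_t\operatorname{sign}(x(i_t))z_t$, or $\hat r=0$ if $x=0$\;
$\hat d\gets\argmin_{d\in\Delta^S}\big\{\|\hat r+H(I-\gamma\hat P)(d-\tilde d)\|_1+\sqrt H\|d-\tilde d\|^2_{1/\tilde d}\big\}$\;
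\KwRet{$\hat d\otimes\pi$}
\end{algorithm}

\begin{lemma}\label{lem:repair}
Fix a policy $\pi$, a vector $b\in\R^N$, and $n\ge2SH$. Algorithm \ref{alg:repair} makes at most $4n$ transition queries, and its output $\mu$ satisfies
\[
\E\|r(\mu)\|_1\lesssim\|r(b)\|_1+H\sqrt{\frac Sn}\left(\|\mu_\pi-b\|_1+\sqrt{\frac{SH}n}\right).
\]
\end{lemma}

\subsection{Convergence}
Algorithm \ref{alg:main} combines the stages. When $m$ is smaller than the error $\psi_P$, it ignores the proxy and imitates the expert.

\begin{algorithm}[ht]
\caption{Two-stage method for \eqref{eq:RLfD}}\label{alg:main}
\DontPrintSemicolon
\KwIn{Budgets $n_E$ and $n_P$.}
Form $\hat\mu_E$. Set $T=\lfloor n_P/4\rfloor$ and $n=\lfloor n_P/8\rfloor$, and compute $\psi_P$ with $\ell=\ell_+$\;
\uIf{$\psi_P<m$}{
Obtain $(\bar c,\bar u)$ and $\bar\pi$ from Algorithm \ref{alg:pd} with $\eta=\sqrt{N\ell_+/(HT)}$\;
Set $b=\hat\mu_E$ if $n_E\ge n_P$ and $m<1$, and $b=0$ otherwise\;
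\KwRet{$((\bar c,\bar u),\mathrm{Repair}(\bar\pi,b,n))$}
}
\uElseIf{$n_E\ge n_P$}{\KwRet{$((0,0),\hat\mu_E)$}}
\Else{
If $A\ge H$, set $\pi=\pi_{\hat\mu_E}$. Otherwise obtain $\pi$ from Algorithm \ref{alg:pd} with $\eta=\sqrt{S/T}$\;
\KwRet{$((0,0),\mathrm{Repair}(\pi,0,n))$}
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There are absolute constants $a_0,C>0$ such that the following holds for every instance and every $\alpha\ge0$. If $\Psi_{\ell_+}\le a_0$, then Algorithm \ref{alg:main} makes at most $n_E$ expert queries and $n_P$ transition queries, and
\[
\E\,\Gap\le C\,\Psi_{\ell_+}.
\]
In particular, for every $\epsilon\in(0,1)$ it finds an expected $\epsilon$-approximate solution with
\begin{equation}\label{eq:new}
n_E=\mathcal{O}\left(1+\min\left\{\frac{SA}{\epsilon^2},\frac1{\alpha\epsilon}\right\}\right),\qquad
n_P=\mathcal{O}\left(\frac{SAH\log(SA)+SH^2}{\epsilon^2}\right).
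\end{equation}
\end{theorem}
\begin{proof}
There are at most $2T+4n\le n_P$ transition queries. We take $a_0$ sufficiently small and consider two cases.

\emph{Case 1: $\psi_P<m$.} Here $\psi_P\le a_0$, so $n_P\ge NH\ell_+/a_0^2$. This ensures $\eta H\le1/256$ and $n\ge2SH$. By \eqref{eq:pd1},
\[
\E[F(\bar c,\bar u)+\Phi(\mu_{\bar\pi})]\lesssim\psi_E+\psi_P.
\]
If $b=0$, Lemma \ref{lem:repair} gives $\E\|r(\mu)\|_1\lesssim H\sqrt{S/n_P}$. The right side is at most $\sqrt2\psi_F$ when $n_E<n_P$, and at most $\psi_P$ when $m=1$.

If $b=\hat\mu_E$, then $m=\alpha N$ and $\psi_E\le\sqrt{N/n_E}\le\psi_P<m$. Proposition \ref{prop:gap}(b), the bound $F\ge0$, and \eqref{eq:emp} yield
\[
\E\|\mu_{\bar\pi}-b\|_1\le\E\,\Phi(\mu_{\bar\pi})+4m+\sqrt{N/n_E}\lesssim m.
\]
Moreover, $\sqrt{SH/n}\lesssim\psi_P<m$ and $\E\|r(b)\|_1\lesssim\psi_F$. Applying Lemma \ref{lem:repair} conditionally on $(\bar\pi,b)$ gives $\E\|r(\mu)\|_1\lesssim\psi_F+mH\sqrt{S/n_P}$. For either choice of $b$, \eqref{eq:stages} gives $\E\,\Gap\lesssim\psi_E+\psi_F+\psi_P$.

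\emph{Case 2: $m\le\psi_P$.} Now $m=\alpha N\le a_0$ and $F(0,0)=R(0)\le m$. Either $\psi_E=\sqrt{N/n_E}$ or $\sqrt{N/n_E}=\sqrt{m\psi_E}$. Hence $\sqrt{N/n_E}\le\psi_E+m\le a_0$, and so $n_E\ge N$. If $n_E\ge n_P$, Proposition \ref{prop:gap} and \eqref{eq:emp} give $\E\,\Gap\lesssim m+\psi_E+\psi_F$.

Suppose that $n_E<n_P$. Then $H\sqrt{S/n_P}\le\sqrt2\psi_F\le\sqrt2a_0$, which again ensures $\eta H\le1/256$ and $n\ge2SH$. If $A\ge H$, Lemma \ref{lem:clone} gives
\[
\E\,\Phi(\mu_\pi)\le\E\|\mu_\pi-\mu_E\|_1\lesssim\sqrt{N/n_E}.
\]
If $A<H$, then $N+S\log(2H)\le2SH$, and \eqref{eq:pd2} gives $\E\,\Phi(\mu_\pi)\lesssim\sqrt{N/n_E}+\psi_F$. Lemma \ref{lem:repair} and \eqref{eq:stages} now give $\E\,\Gap\lesssim m+\psi_E+\psi_F$.

Finally, \eqref{eq:new} follows by substitution, since $NH\ell_+\lesssim NH\log N+SH^2$.
\end{proof}

Neither count in \eqref{eq:new} exceeds the order of \eqref{eq:old}. For example, when $\alpha=1$ and $\gamma$ is fixed, the transition count falls from $S^3A^2/\epsilon^2$ to $SA\log(SA)/\epsilon^2$, and the expert count falls from $S^3A^2/\epsilon^2$ to $1/\epsilon$. By Proposition \ref{prop:certificate}, in expectation the output cost minimizes $J$ within $\epsilon$ and the output policy is $\epsilon$-optimal for that cost.

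\section{Lower bounds}

We now show that every term of \eqref{eq:rate} is necessary, for each value of $\alpha$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $a_1>0$ with the following property. Let $S\ge3$, $A\ge2$, $\gamma\in[1/2,1)$, $\alpha\ge0$, and $n_E,n_P\ge1$. For every randomized adaptive algorithm with these budgets, some instance $(P,\pi_E,\nu_0,\hat c)$ has
\[
\E\,\Gap\ge a_1\min\{1,\Psi_{\log S}\}.
\]
\end{theorem}

The proof, in Appendix \ref{app:lower}, uses four families of instances. Three reduce to estimating a distribution. In the fourth, a gap much smaller than $m$ forces the learner to follow the proxy and to make most Bellman inequalities nearly tight. An undetected perturbation of any one of those inequalities then produces a large gap.

If $\log A+A^{-1}\log H=\mathcal{O}(\log S)$, then $\ell_+=\mathcal{O}(\log S)$, and Theorems \ref{thm:upper} and \ref{thm:lower} match up to constants. For the total number of queries, no condition on $H$ is needed.

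\begin{corollary}[Query complexity]\label{cor:complexity}
There are absolute constants $\epsilon_0,a_2,a_3>0$ such that the following holds for $S\ge3$, $A\ge2$, $\gamma\ge1/2$, and $\epsilon\le\epsilon_0$. Let $n^*$ be the least value of $n_E+n_P$ that permits an expected $\epsilon$-approximate solution on every instance.
\begin{enumerate}
\item[(a)] If $\alpha SA\le a_2\epsilon$, then $n^*=\Theta((SA+SH^2)/\epsilon^2)$.
\item[(b)] If $\alpha SA\ge a_3\epsilon$, then $(SAH\log S+SH^2)/\epsilon^2\lesssim n^*\lesssim(SAH\log(SA)+SH^2)/\epsilon^2$.
\item[(c)] For every $\alpha$ and every transition budget, $n_E\gtrsim\min\{SA/\epsilon^2,1/(\alpha\epsilon)\}$ is necessary.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\epsilon_0<a_1$. Theorem \ref{thm:lower} then forces $\Psi_{\log S}\le\epsilon/a_1$. The term $\psi_E$ gives (c), and $\psi_F$ gives $n^*\gtrsim SH^2/\epsilon^2$. Together they prove the lower bound in (a). In (b), take $a_3>1/a_1$. Then $m>\epsilon/a_1$, so $\psi_P\le\epsilon/a_1$, which gives the remaining lower bound. The upper bound in (b) is \eqref{eq:new}. For (a), take $a_2$ small and apply Theorem \ref{thm:upper} with $n_E=n_P$ a large multiple of $(N+SH^2)/\epsilon^2$.
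\end{proof}

\section{Conclusion}

We have determined how the duality gap of \eqref{eq:RLfD} depends on the weight of the prior and on the two sources of data. Once $\alpha SA$ exceeds the order of $\epsilon$, a stronger prior reduces the number of demonstrations in proportion to $1/\alpha$, while the transition count stays bounded uniformly in $\alpha$. When $H\lesssim A\log(SA)$, that count has the same order as the bound of \citet{Zurek2026} for a known cost. For longer horizons, the flow constraints make the additional term $SH^2/\epsilon^2$ unavoidable.

Two questions remain. The logarithmic factor in $\psi_P$ is not determined when $A$ or $H^{1/A}$ is superpolynomial in $S$. Also, our results concern queries, and an iteration of Algorithm \ref{alg:pd} takes more computation than an SMD step. It would be useful to attain \eqref{eq:rate} in time nearly linear in the number of queries, and to compare the methods experimentally.

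\begin{thebibliography}{99}
\bibitem[Abbeel and Ng(2004)]{Abbeel2004} P.~Abbeel and A.~Y. Ng. Apprenticeship learning via inverse reinforcement learning. \emph{ICML}, 2004.
\bibitem[Auer et~al.(2002)]{Auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.
\bibitem[Azar et~al.(2013)]{Azar2013} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Cesa-Bianchi et~al.(2007)]{CesaBianchi2007} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[Cheng et~al.(2020)]{Cheng2020} C.-A. Cheng, R.~Tachet des Combes, B.~Boots, and G.~Gordon. A reduction from reinforcement learning to no-regret online learning. \emph{AISTATS}, 2020.
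\bibitem[Hazan et~al.(2007)]{Hazan2007} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Ho and Ermon(2016)]{Ho2016} J.~Ho and S.~Ermon. Generative adversarial imitation learning. \emph{NeurIPS}, 2016.
\bibitem[Jin and Sidford(2020)]{Jin2020} Y.~Jin and A.~Sidford. Efficiently solving MDPs with stochastic mirror descent. \emph{ICML}, 2020.
\bibitem[Junca and Leiva(2025)]{Junca2025} M.~Junca and E.~Leiva. Apprenticeship learning with prior beliefs using inverse optimization. arXiv:2505.21639, 2025.
\bibitem[Kamoutsi et~al.(2021)]{Kamoutsi2021} A.~Kamoutsi, G.~Banjac, and J.~Lygeros. Efficient performance bounds for primal-dual reinforcement learning from demonstrations. \emph{ICML}, 2021.
\bibitem[Liang et~al.(2015)]{Liang2015} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.
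\bibitem[Meir and Zhang(2003)]{Meir2003} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 4, 2003.
\bibitem[Moulin et~al.(2025)]{Moulin2025} A.~Moulin, G.~Neu, and L.~Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. arXiv:2502.13900, 2025.
\bibitem[Puterman(1994)]{Puterman1994} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Schlaginhaufen and Kamgarpour(2026)]{Schlaginhaufen2026} A.~Schlaginhaufen and M.~Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
\bibitem[Syed et~al.(2008)]{Syed2008} U.~Syed, M.~Bowling, and R.~E. Schapire. Apprenticeship learning using linear programming. \emph{ICML}, 2008.
\bibitem[Tsybakov(2009)]{Tsybakov2009} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
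\bibitem[Zhou et~al.(2026)]{Zhou2026} H.~Zhou, S.~Li, A.~Braverman, and W.~Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.
\bibitem[Zurek and Chen(2026)]{Zurek2026} M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\end{thebibliography}

\appendix
\section{Appendix - Remaining proofs}

\subsection{The damped residual}

\begin{proof}[Proof of Lemma \ref{lem:damped}]
Write $\pi=\pi_\mu$ and $D=D_\kappa(\mu)$. Since $\|\mu-\mu_\pi\|_1\le2$, we may assume $D\le2$. Fix $c\in\B^N$, let $V=V_c^\pi$, and let $W(s)=V(s)^2$. For $(s,a)\sim\mu$ and $s'\sim P(\cdot\mid s,a)$, set
\[
X=H(V(s)-\gamma V(s')),\qquad Y=H(W(s)-\gamma W(s')).
\]
Expanding the square and using $\gamma^2\le\gamma$ gives $X^2\le H(2V(s)X-Y)$. The Bellman equation gives $|\E[X\mid s]|\le1$. Also, $\E Y=\ip{r(\mu)+\nu_0,W}\ge\ip{r(\mu),W}$. Since $W\in\B^S$,
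\[
\E X^2\le H\big(2+D+\kappa Q_\mu(W)\big).
\]
Next, $Y=X(V(s)+\gamma V(s'))-\gamma W(s')$, so $|Y-\ip{\nu_0,W}|\le2|X|+2$ and $Q_\mu(W)\le8\E X^2+8$. With $\kappa H\le1/16$, we obtain $\E X^2\le4H+\frac12\E X^2+\frac12$. Hence $\E X^2\le9H$ and $Q_\mu(V)\le2\E X^2+2\le20H$. It follows that $\ip{r(\mu),V}\le D+20\kappa H$, and Proposition \ref{prop:gap}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clone}]
We use the contraction inequality of \citet{Meir2003}. If $\varphi$ is $L$-Lipschitz, $\sigma_t$ are independent uniform signs, and $g$ is a bounded function on a bounded set of vectors $v$, then
\[
\E\sup_v\Big\{g(v)+\sum_t\sigma_t\varphi(v_t)\Big\}\le\E\sup_v\Big\{g(v)+L\sum_t\sigma_tv_t\Big\}.
\]
Put $n=n_E$ and $\kappa=\frac1{16}\sqrt{S/(Hn)}$, so that $\kappa H\le1/16$. For $u\in\B^S$, let $f_u(i)=\ip{r(e^i),u}$. Then $|f_u|\le2H$ and $\ip{\mu_E,f_u}=0$, and Jensen's inequality gives $Q_{\hat\mu_E}(u)\ge\ip{\hat\mu_E,f_u^2}$. The function $\varphi(x)=x-\kappa x^2/2$ is $2$-Lipschitz on $[-2H,2H]$. By the symmetry $u\mapsto-u$,
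\[
D_\kappa(\hat\mu_E)\le\sup_u\ip{\hat\mu_E,f_u-\kappa f_u^2}
=\sup_u\Big\{\ip{\hat\mu_E-\mu_E,\varphi(f_u)}-\frac\kappa2\ip{\hat\mu_E+\mu_E,f_u^2}\Big\}.
\]
Let $i_1,\dots,i_n$ be the expert samples. Introduce an independent copy of them and swap corresponding samples at random, which leaves the quadratic part unchanged. Splitting the supremum and applying contraction gives
\[
\E D_\kappa(\hat\mu_E)\le\frac2n\E\sup_u\sum_{t=1}^n\Big(2\sigma_tf_u(i_t)-\frac\kappa2f_u(i_t)^2\Big).
\]
The vectors $(f_u(i_t))_{t\le n}$ lie in a subspace of dimension at most $S$. If $\Pi$ is the orthogonal projection onto it, the supremum is at most $2\|\Pi\sigma\|_2^2/\kappa$. Thus $\E D_\kappa(\hat\mu_E)\le4S/(\kappa n)$, and Lemma \ref{lem:damped} gives the result.
\end{proof}

\subsection{The primal-dual stage}

\begin{proof}[Proof of Lemma \ref{lem:pd}]
Let $\hat\Lag(c,u,\mu)=R(c)+\ip{\hat\mu_E-\mu,c}+\ip{r(\mu),u}$ and $\hat F(c,u)=\max_{\mu\in\Delta^N}\hat\Lag(c,u,\mu)$. Define $\hat\Phi$ as $\Phi$ with $\hat\mu_E$ in place of $\mu_E$. Write $\E_t$ for expectation given the expert samples and the first $t-1$ iterations.

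\emph{Step 1: the occupancy update.} Put $g_t(i)=\ip{r(e^i),u_t}-c_t(i)=\E_t[y_t\mid j_t=i]$. Since $|\eta y_t|\le3\eta H\le1/2$, the weights stay positive. Moreover,
\[
\E_t\frac{w_t(i)}{w_{t+1}(i)}=1-\frac{\eta g_t(i)}N\le e^{-\eta g_t(i)/N}.
\]
Therefore $Z_i=\frac{w_1(i)}{w_{T+1}(i)}\exp(\frac\eta N\sum_tg_t(i))$ satisfies $\E Z_i\le1$. Let $\mu_{T+1}=w_{T+1}/\|w_{T+1}\|_1$, and note that $w_1=\mu_1$. Taking logarithms shows that every $\mu\in\Delta^N$ satisfies
\begin{equation}\label{eq:identity}
\frac1T\sum_t\hat\Lag(c_t,u_t,\mu)=U+\frac N{\eta T}\sum_i\mu(i)\left(\log Z_i+\log\frac{\mu_{T+1}(i)}{\mu_1(i)}\right),
\end{equation}
where
\[
U=\frac1T\sum_t\big(R(c_t)+\ip{\hat\mu_E,c_t}\big)+\frac N{\eta T}\log\|w_{T+1}\|_1.
\]
For $|x|\le1/2$ we have $x/(1-x)\le x+2x^2$. Also, $y_t^2\le2\ip{z_t',u_t}^2+2$. Hence
\[
\E_t\log\frac{\|w_{t+1}\|_1}{\|w_t\|_1}
\le\E_t\left[\mu_t(j_t)\frac{\eta y_t}{1-\eta y_t}\right]
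\le\frac\eta N\big(\ip{\mu_t,g_t}+\beta Q_{\mu_t}(u_t)+\beta\big).
\]
The choice of $c_t$ gives $R(c_t)+\ip{\hat\mu_E-\mu_t,c_t}=-\hat\Phi(\mu_t)$, and $\E_tf_t(u_t)=\ip{r(\mu_t),u_t}+\beta Q_{\mu_t}(u_t)$. By convexity of $\hat\Phi$,
\begin{equation}\label{eq:U}
\E[U+\hat\Phi(\bar\mu)]\le\frac1T\E\sum_tf_t(u_t)+\beta.
\end{equation}

\emph{Step 2: the value update.} Write $\|x\|_M^2=x^\top Mx$ and $\nabla_t=\nabla f_t(u_t)=(1+2\beta\ip{z_t,u_t})z_t$. For $u\in\B^S$,
\[
f_t(u_t)-f_t(u)=\ip{\nabla_t,u_t-u}-\beta\ip{z_t,u_t-u}^2.
\]
The point $u_{t+1}$ is the $M_t$-projection of $u_t-M_t^{-1}\nabla_t$ onto $\B^S$. Since projections are nonexpansive and $|1+2\beta\ip{z_t,u_t}|\le2$,
\[
f_t(u_t)-f_t(u)\le\tfrac12\|u_t-u\|^2_{M_{t-1}}-\tfrac12\|u_{t+1}-u\|^2_{M_t}+2\|z_t\|^2_{M_t^{-1}}.
\]
We have $2\beta\|z_t\|^2_{M_t^{-1}}=1-\det M_{t-1}/\det M_t\le\log(\det M_t/\det M_{t-1})$. Also, $\operatorname{tr}M_T\le(1+8H)\operatorname{tr}M_0$, so $\det M_T\le(1+8H)^S\det M_0$. Summing gives
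\begin{equation}\label{eq:ons}
\sum_tf_t(u_t)\le\min_{u\in\B^S}\sum_tf_t(u)+\frac{\beta HT}2+\frac S\beta\log(1+8H).
\end{equation}

\emph{Step 3: uniform control of the losses.} Let $G$ be the grid in $\B^S$ with spacing $1/\lceil H\rceil$, so that $|G|\le(5H)^S$. For $v\in G$, apply $e^{x+x^2}\le1+x+4x^2$, valid for $|x|\le1/2$, to $x=\beta\ip{z_t,v}$. This gives
\[
\E_te^{\beta f_t(v)}\le\exp\big(\beta\ip{r(\mu_t),v}+4\beta^2Q_{\mu_t}(v)\big).
\]
Both $r(\mu)$ and $Q_\mu$ are linear in $\mu$. Iterating, summing over $G$, and using Jensen's inequality, we find that
\[
\Xi=\max_{v\in G}\Big\{\frac1T\sum_tf_t(v)-\ip{r(\bar\mu),v}-4\beta Q_{\bar\mu}(v)\Big\}
\quad\text{satisfies}\quad\E\,\Xi\le\frac{S\log(5H)}{\beta T}.
\]
Now fix all the samples and any $u\in\B^S$. Round the coordinates of $u$ independently to neighboring grid values, obtaining $v\in G$ with mean $u$. Convexity gives $f_t(u)\le\E_vf_t(v)$. Each coordinate has variance at most $1/(4H^2)$ and $\|z\|_2\le2H$, so $\E_vQ_{\bar\mu}(v)\le Q_{\bar\mu}(u)+1$. Consequently,
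\begin{equation}\label{eq:uniform}
\min_{u\in\B^S}\frac1T\sum_tf_t(u)\le-D_{4\beta}(\bar\mu)+4\beta+\Xi.
\end{equation}
Since $4\beta H\le1/16$ and $\hat\Phi$ is $1$-Lipschitz, Lemma \ref{lem:damped} gives $\hat\Phi(\mu_{\bar\pi})\le\hat\Phi(\bar\mu)+D_{4\beta}(\bar\mu)+80\beta H$. When we combine this with \eqref{eq:U}--\eqref{eq:uniform}, the damped residual cancels:
\begin{equation}\label{eq:core}
\E[U+\hat\Phi(\mu_{\bar\pi})]\lesssim\eta H+\frac{S\log(2H)}{\eta T}.
\end{equation}

\emph{Step 4: proof of \eqref{eq:pd1}.} Maximize \eqref{eq:identity} over $\mu$, using $\E\max_i\log Z_i\le\log N$ and $\mu_1(i)\ge1/(2N)$. Convexity of $\hat\Lag$ in $(c,u)$ and \eqref{eq:core} show that $\hat G=\hat F(\bar c,\bar u)+\hat\Phi(\mu_{\bar\pi})$ satisfies
\[
\E\hat G\lesssim\eta H+\frac{N\ell_+}{\eta T}.
\]
To pass to the true expert, let $\xi=\mu_E-\hat\mu_E$ and $h(c)=R(c)+\ip{\hat\mu_E-\mu_{\bar\pi},c}$. Then $\hat F(\bar c,\bar u)\ge h(\bar c)$ and $\hat\Phi(\mu_{\bar\pi})=-\min_{\B^N}h$. For every $c\in\B^N$,
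\[
\hat G\ge\hat F(\bar c,\bar u)-h\Big(\frac{\bar c+c}2\Big)
\ge\frac12\big(\hat F(\bar c,\bar u)-h(c)\big)+\frac\alpha4\|\bar c-c\|_2^2.
\]
It follows that
\[
F(\bar c,\bar u)+\Phi(\mu_{\bar\pi})
=\max_{c\in\B^N}\big\{\hat F(\bar c,\bar u)-h(c)+\ip{\xi,\bar c-c}\big\}
\le2\hat G+\min\Big\{2\|\xi\|_1,\frac{\|\xi\|_2^2}{2\alpha}\Big\},
\]
where the second entry of the minimum is omitted if $\alpha=0$. Taking expectations and using \eqref{eq:emp} proves \eqref{eq:pd1}.

\emph{Step 5: proof of \eqref{eq:pd2}.} Put $\mu=\mu_E$ in \eqref{eq:identity}. The left side is at least $-\|\xi\|_1$. On the right, $\E\log Z_i\le0$ and
\[
\sum_i\mu_E(i)\log\frac{\mu_{T+1}(i)}{\mu_1(i)}\le\KL(\mu_E\|\mu_1)\le\log\sum_i\frac{\mu_E(i)^2}{\mu_1(i)}.
\]
A binomial variable $X$ with parameters $(k,p)$, $p>0$, satisfies
\begin{equation}\label{eq:binomial}
\E\frac1{X+1}=\frac{1-(1-p)^{k+1}}{(k+1)p}\le\frac1{(k+1)p}.
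\end{equation}
If $n_E\ge N$, then $\mu_1(i)\ge(n_E\hat\mu_E(i)+1)/(2n_E)$, so $\E\,\KL(\mu_E\|\mu_1)\le\log2$. Therefore $\E U\ge-\sqrt{N/n_E}-N/(\eta T)$. Together with \eqref{eq:core} and $\Phi\le\hat\Phi+\|\xi\|_1$, this proves \eqref{eq:pd2}.
\end{proof}

\subsection{Flow repair}

\begin{proof}[Proof of Lemma \ref{lem:repair}]
The three sampling steps use at most $n$, $n+S$, and $n$ queries. Let $d^*$ be the state marginal of $\mu_\pi$, let $P_\pi$ be the column-stochastic state transition matrix of $\pi$, and put $\chi=\|d^*-\tilde d\|_{1/\tilde d}$.

Without the cap on queries, the stopping states are independent with law $d^*$, and \eqref{eq:binomial} gives $\E\chi^2\le(k+S)/(k+1)-1\le S/k$. A trajectory length has mean at most $H$ and variance at most $H^2$. By Chebyshev's inequality, the cap $n\ge2kH$ is exceeded with probability at most $1/k$, and in that case $\chi^2\le S$. Thus
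\begin{equation}\label{eq:chi}
\E\chi^2\le2S/k\le8SH/n.
\end{equation}

Next, define
\[
\Gamma^2=\max_{u\in\{-1,1\}^S}\sum_s\tilde d(s)\big((\hat P-P_\pi)^\top u\big)(s)^2.
\]
Cauchy--Schwarz gives $\|(\hat P-P_\pi)\xi\|_1\le\Gamma\|\xi\|_{1/\tilde d}$ for all $\xi\in\R^S$. Fix $\tilde d$ and $u$. By Hoeffding's lemma, the variables $X_s=\lceil n\tilde d(s)\rceil^{1/2}((\hat P-P_\pi)^\top u)(s)$ are $1$-sub-Gaussian, so $\E e^{X_s^2/4}\le\sqrt2$. They are also independent. Hence $\E e^{n\Gamma^2/4}\le2^{3S/2}$, and $\E\Gamma^2\le5S/n$.

Given $\tilde d$, the vector $\hat r$ is an average of $n$ independent vectors with mean $r(x)$ and Euclidean norm at most $2H\|x\|_1$. Moreover, $\|x\|_1\le\|\mu_\pi-b\|_1+\chi$. The error $E_0=\|\hat r-r(\tilde d\otimes\pi)\|_1$ therefore satisfies
\begin{equation}\label{eq:E0}
\E E_0\le\|r(b)\|_1+2H\sqrt{S/n}\,\big(\|\mu_\pi-b\|_1+\E\chi\big).
\end{equation}

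Finally, write $\tilde r(d)=\hat r+H(I-\gamma\hat P)(d-\tilde d)$. Simultaneously for all $d\in\Delta^S$,
\[
\|\tilde r(d)-r(d\otimes\pi)\|_1\le E_0+H\Gamma\|d-\tilde d\|_{1/\tilde d}
\le E_0+\tfrac14H^{3/2}\Gamma^2+\sqrt H\|d-\tilde d\|^2_{1/\tilde d}.
\]
Apply this at $\hat d$, compare the objective values of $\hat d$ and $d^*$, and apply it again at $d^*$, where $r(d^*\otimes\pi)=0$. We get
\[
\|r(\hat d\otimes\pi)\|_1\le2E_0+\tfrac12H^{3/2}\Gamma^2+2\sqrt H\chi^2.
\]
The last two terms have expectation $\mathcal{O}(H^{3/2}S/n)$. The lemma follows from \eqref{eq:chi} and \eqref{eq:E0}.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

We begin with a form of Assouad's argument \citep{Tsybakov2009}.

\begin{lemma}\label{lem:assouad}
Let $k,n\ge1$ and $\delta=\frac14\min\{1,\sqrt{k/n}\}$. For $\theta$ uniform on $\{-1,1\}^k$, define $p_\theta\in\Delta^{2k}$ by
\[
p_\theta(2j-1)=\frac{1+\delta\theta_j}{2k},\qquad p_\theta(2j)=\frac{1-\delta\theta_j}{2k}.
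\]
Let $\hat p\in\R^{2k}$ be any estimator based on $n$ independent draws from $p_\theta$. With probability at least $1/8$, at least $k/8$ coordinates satisfy $|\hat p(i)-p_\theta(i)|\ge\delta/(2k)$. On this event, $\|\hat p-p_\theta\|_1\ge\delta/16$.
\end{lemma}
\begin{proof}
If two parameters differ in one sign, the divergence between their sample laws is $\frac{n\delta}k\log\frac{1+\delta}{1-\delta}\le4n\delta^2/k\le1/4$. By Pinsker's inequality, any guess of $\theta_j$ is wrong with probability at least $1/4$. Guess by comparing $\hat p(2j-1)$ with $1/(2k)$. The number of wrong guesses is at most $k$ and has mean at least $k/4$, so it is at least $k/8$ with probability at least $1/8$. Each wrong guess gives a coordinate with the stated error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The quantity $\min\{1,\Psi_{\log S}\}$ is at most the sum of
\[
\min\{1,\psi_E\},\qquad\min\{1,\psi_F\},\qquad m\min\Big\{1,H\sqrt{S/n_P}\Big\},\qquad\min\Big\{m,\sqrt{NH\log S/n_P}\Big\}.
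\]
We give a family of instances for each term. For the last two, we may assume $\alpha>0$.

\medskip
\emph{Family 1: the expert is unknown.} Let $\hat c=0$ and make every state absorbing. Put $k=\min\{n_E,S\lfloor A/2\rfloor\}$ and $n=n_E$. Place $p_\theta$ on $2k$ state-action pairs so that coordinates $2j-1$ and $2j$ share a state. Let $\mu_E$ be the equal mixture of $p_\theta$ and the uniform distribution on all pairs. Its state marginal does not depend on $\theta$, and we take it as $\nu_0$. Then $\mu_E$ is an occupancy measure, and transition queries are uninformative.

For real $x$, we have $\max_{|c|\le1}(cx-\alpha c^2)\ge\min\{|x|/2,x^2/(4\alpha)\}$, with the second entry omitted if $\alpha=0$. Apply Lemma \ref{lem:assouad} to $\hat p(i)=2\mu(i)-1/N$. With probability at least $1/8$,
\[
\Gap\ge\Phi(\mu)\ge\frac k8\min\Big\{\frac\delta{8k},\frac{\delta^2}{64\alpha k^2}\Big\}\gtrsim\min\{1,\psi_E\}.
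\]

\emph{Family 2: both oracles observe the flow.} Let $\hat c=0$, let $\nu_0$ and $\pi_E$ be uniform, and let $P(\cdot\mid s,a)=p_\theta$ for all pairs, with $k=\lfloor S/2\rfloor$ and $n=n_E+n_P$. The state marginal of $\mu_E$ is $\gamma p_\theta+(1-\gamma)\nu_0$. Thus either kind of query can be simulated with one draw from $p_\theta$.

Let $d$ be the state marginal of the output, and put $\hat p=(d-(1-\gamma)\nu_0)/\gamma$. Since $\hat c=0$, we have $\Phi\ge0$, so $\Gap\ge\|r(\mu)\|_1=\gamma H\|\hat p-p_\theta\|_1$. Lemma \ref{lem:assouad} gives $\E\,\Gap\gtrsim\min\{1,\psi_F\}$.

\medskip
\emph{Family 3: only the simulator observes the flow.} Put $k=\lfloor(S-1)/2\rfloor\ge S/4$, $n=n_P$, and $\omega=m/48$. Call $2k$ of the states ordinary and give each initial mass $\omega/(2k)$. The other states share the remaining mass and are absorbing. Split the actions into sets $\mathcal{A}_0$ and $\mathcal{A}_1$, each of size at least $A/3$. At ordinary states, actions in $\mathcal{A}_0$ stay in place and have $\hat c=1/2$, while actions in $\mathcal{A}_1$ lead to an ordinary state drawn from $p_\theta$. All other entries of $\hat c$ are zero. The expert is uniform on $\mathcal{A}_0$, so $\mu_E$ does not depend on $\theta$.

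Let $\pi^*$ be uniform on $\mathcal{A}_1$ at ordinary states and agree with the expert elsewhere. Define
\[
\mu^*=\mu_{\pi^*},\qquad c^*=\hat c+\frac{\mu^*-\mu_E}{2\alpha},\qquad u^*=V^{\pi^*}_{c^*},\qquad\sigma=c^*-\Tg^\top u^*.
\]
At ordinary states, the entries of $\mu^*$ and $\mu_E$ are at most $12\omega/N$. Elsewhere the two measures agree. Hence $\|c^*-\hat c\|_\infty\le1/8$ and $0\le u^*\le1/8$. At an ordinary state, all actions in $\mathcal{A}_1$ have the same cost and transitions, so $\sigma=0$ on them. On $\mathcal{A}_0$ we have $\sigma(s,a)=c^*(s,a)-u^*(s)\ge1/4$. At the other states, $\sigma=0$.

The cost $c^*$ minimizes $\Lag(\cdot,u,\mu^*)$, which does not depend on $u$. Thus every output has $F(c,u)\ge\Lag(c^*,u^*,\mu^*)$. Comparing with $\Lag(c^*,u^*+v,\mu)$ for $\|v\|_\infty\le1/2$ gives
\[
\Gap\ge\ip{\mu,\sigma}+\tfrac12\|r(\mu)\|_1\ge\tfrac14\|d_0\|_1+\tfrac12\|r(\mu)\|_1,
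\]
where $d_j(s)=\sum_{a\in\mathcal{A}_j}\mu(s,a)$ for ordinary $s$. On the ordinary states,
\[
r(\mu)=d_0+Hd_1-\gamma H\|d_1\|_1p_\theta-\nu_0,
\]
and these entries sum to $\|d_0\|_1+\|d_1\|_1-\omega$. If $\|d_1\|_1<\omega/2$, then $\|d_0\|_1+\|r(\mu)\|_1\ge\omega/2$, so $\Gap\ge\omega/8$; in this case set $\hat p=0$. Otherwise set $\hat p=(d_0+Hd_1-\nu_0)/(\gamma H\|d_1\|_1)$ on the ordinary states. In both cases,
\[
\Gap\ge\frac\omega8\min\{1,H\|\hat p-p_\theta\|_1\}.
\]
Lemma \ref{lem:assouad} gives $\E\,\Gap\gtrsim m\min\{1,H\sqrt{S/n_P}\}$.

\medskip
\emph{Family 4: hidden violations of the Bellman inequalities.} We use states with small exit probabilities, as in \citet{Azar2013}, and perturb them in a way that the demonstrations cannot reveal.

Let $k=\lfloor S/2\rfloor$ and take states $x_j,x_j'$ for $j\le k$, with one more state if $S$ is odd. All states except the $x_j$ are absorbing. The proxy is $1$ at the $x_j$ and $0$ elsewhere, and $\nu_0$ and $\pi_E$ are uniform. Group the actions at each $x_j$ into $\lfloor A/2\rfloor$ couples. This gives $K\in[N/9,N/4]$ couples in all, and we denote the two state-action pairs of couple $i$ by $i^+$ and $i^-$.

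Let $q=(1-\gamma)/(2\gamma)$, $0<\delta\le m/2$, and $\theta\in\{0,1\}^K$. At $x_j$, the pair $i^\pm$ moves to $x_j'$ with probability $q(1\pm\delta\theta_i)$ and otherwise stays. An uncoupled action moves with probability $q$. The expert exits with probability $q$, so $\mu_E$ does not depend on $\theta$. Since $\gamma Hq=1/2$, all entries of $\mu_E$ are at least $2/(3N)$. An exit probability $q'$ gives $x_j$ the value $1/(1+\gamma Hq')$ under $\hat c$. Therefore
\begin{equation}\label{eq:Jhat}
J(\hat c)\le\frac{2\delta\|\theta\|_1}{9S}.
\end{equation}

For an output $(c,u)$, let $g_\theta$ be the vector $\Tg^\top u-c$ in model $\theta$, minus its $\mu_E$-average. That average equals $\ip{\nu_0,u}-\ip{\mu_E,c}$ in every model. With $h_j=u(x_j)-u(x_j')$, we have
\begin{equation}\label{eq:gtheta}
F(c,u)=R(c)+\max g_\theta,\qquad g_\theta(i^+)=g_0(i^+)+\tfrac12\delta\theta_ih_j\quad\text{for a couple $i$ at $x_j$}.
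\end{equation}
Call this couple \emph{exposed} if $h_j\ge1/2$ and $g_0(i^+)\ge-\delta/8$. Exposure depends only on the output. By \eqref{eq:gtheta},
\begin{equation}\label{eq:hit}
\text{$i$ is exposed and $\theta_i=1$}\quad\Longrightarrow\quad F(c,u)\ge\delta/8.
\end{equation}

\emph{Claim.} Let $\zeta=10^{-6}$. If $\|\theta\|_1\le\zeta S$ and $\Gap\le\zeta\delta$, then at least $K/2$ couples are exposed, and every exposed couple has $\theta_i=0$.

Indeed, Proposition \ref{prop:certificate} and \eqref{eq:Jhat} give $F(c,u)\le2\zeta\delta$. The second assertion follows from \eqref{eq:hit}. Both $R(c)$ and $\max g_\theta$ lie in $[0,2\zeta\delta]$. Since $\ip{\mu_E,g_\theta}=0$, we have $\ip{\mu_E,|g_\theta|}\le4\zeta\delta$. Using $\delta\le\alpha N/2$, we conclude that
\[
\|g_\theta\|_1\le6\zeta\delta N,\qquad\|c-\hat c\|_1\le\sqrt{2\zeta\delta N/\alpha}\le\sqrt\zeta N.
\]
The average over actions of $g_\theta+c-\hat c$ at $x_j$, minus its average at $x_j'$, equals $\frac32h_j-1$. Thus $\sum_j|\frac32h_j-1|\le4\sqrt\zeta S$. It follows that $h_j<1/2$ for at most $16\sqrt\zeta S\le48\sqrt\zeta k$ indices $j$. At most $3\zeta K$ couples have $\theta_i=1$. Among the others, $g_0(i^+)=g_\theta(i^+)$, which is below $-\delta/8$ for at most $48\zeta N\le432\zeta K$ couples. Since $48\sqrt\zeta+435\zeta<1/2$, the claim holds.

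We next bound the information available to the learner. Since $q\le\min\{1/2,1/H\}$ and $\delta\le1/2$, the $\chi^2$ bound on the divergence gives
\begin{equation}\label{eq:kl}
\KL\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(q(1\pm\delta))\big)\le8q\delta^2\le8\delta^2/H.
\end{equation}
Fix an absolute constant $S_0$ with $\exp(-\zeta^2e^{-16}\sqrt{S_0}/36)\le1/4$. Put $L=\log S$ if $S\ge S_0$, and $L=1$ otherwise. Choose
\[
\delta=\min\Big\{\frac m2,\frac1{48}\sqrt{\frac{NHL}{n_P}}\Big\},\qquad\text{so that}\qquad\frac{8\delta^2n_P}{HK}\le\frac L{32}.
\]
Since $L\gtrsim\log S$, it remains to find an instance with $\E\,\Gap\gtrsim\delta$. Let $\mathbb{P}_\theta$ be the law of the transcript, including the learner's random seed. Let $n_i$ count the transition queries to couple $i$.

Suppose first that $S<S_0$. If $\mathbb{P}_0[\Gap>\zeta\delta]\ge1/2$, we are done. Otherwise the claim gives $\frac1K\sum_i\mathbb{P}_0[i\text{ is exposed}]\ge1/4$. The chain rule and \eqref{eq:kl} give $\frac1K\sum_i\KL(\mathbb{P}_0\|\mathbb{P}_{e^i})\le1/32$. By the inequalities of Pinsker and Jensen, some $i$ is exposed with $\mathbb{P}_{e^i}$-probability at least $1/8$. On that event, \eqref{eq:Jhat}, \eqref{eq:hit}, and Proposition \ref{prop:certificate} give $\Gap\ge\delta/8-\delta/9$.

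Suppose now that $S\ge S_0$. Draw the $\theta_i$ independently with mean $\tau=\zeta^2/A$. Markov's inequality gives $\mathbb{P}[\|\theta\|_1>\zeta S]\le1/4$. The likelihood of each query involves at most one $\theta_i$, so the $\theta_i$ remain independent given the transcript. Let $\tau_i$ be their posterior means.

By Bayes' rule, $\E\log(\tau/\tau_i)$ is the divergence between the law of the transcript and its law given $\theta_i=1$. Joint convexity of the divergence, the chain rule, and \eqref{eq:kl} bound it by $8\delta^2\E n_i/H$. Since $\log_+(\tau/\tau_i)\le\log(\tau/\tau_i)+\tau_i/\tau$ and $\E\tau_i=\tau$,
\[
\E\frac1K\sum_i\log_+\frac\tau{\tau_i}\le\Lambda:=1+\frac{\log S}{32}.
\]
With probability at least $3/4$, the average is at most $4\Lambda$. Then all but $K/4$ couples satisfy $\tau_i\ge\tau e^{-16\Lambda}=\tau e^{-16}S^{-1/2}$. Consider such a transcript with at least $K/2$ exposed couples. The posterior probability that all of them have $\theta_i=0$ is at most
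\[
\exp\big(-K\tau e^{-16}S^{-1/2}/4\big)\le\exp\big(-\zeta^2e^{-16}\sqrt S/36\big)\le\tfrac14.
\]
The conclusion of the claim therefore has probability at most $1/2$. Hence $\Gap>\zeta\delta$ with probability at least $1/4$, and some $\theta$ has $\E\,\Gap\ge\zeta\delta/4$.
\end{proof}

\end{document}
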